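# Interventional Markov Equivalence with Latent Variables: A Short Proof from Parity Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft interventions constrain a causal graph through independences within each distribution and invariances across distributions. Kocaoglu, Jaber, Shanmugam and Bareinboim (2019) showed that two causal graphs with latent variables are indistinguishable by these constraints exactly when their augmented maximal ancestral graphs (MAGs) agree on adjacencies, unshielded colliders, and colliders on common discriminating paths. Their proof converts an arbitrary difference in separation statements into a testable one through a long analysis of paths, and then invokes a faithfulness theorem. We give a proof that needs neither step. Each failure of the graphical conditions yields a collider path, and a parity perturbation of the variables on that path distinguishes the two graphs. For the converse, we give a short proof of the Spirtes–Richardson criterion, which the original argument cites. The only result we import is that the MAG of a graph preserves its separation statements.

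## 1 Introduction

Data rarely determine a causal structure uniquely, so a theory of causal discovery must say which structures can be told apart. Experiments make more distinctions possible. For instance, if $X\to Y$ is unconfounded, then perturbing the mechanism of $X$ leaves $P(y|x)$ unchanged, whereas a latent common cause removes this guarantee.

Kocaoglu et al. [7] collect such invariances in the *$\mathcal I$-Markov property*. Their main theorem characterizes the resulting equivalence by three conditions on a MAG with additional nodes, the *F-nodes*, which represent differences between experiments.

The hard part of their proof is necessity. If the conditions fail, the two MAGs disagree on some separation statement. That statement may concern two F-nodes, or leave some F-nodes out of the conditioning set, and then it corresponds to no constraint on the data. Most of their proof is spent exchanging it for a statement that does.

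We work directly with the edge or path at which the conditions fail. In one of the two MAGs it is a collider path. Let $\mathbf T$ be its set of observed variables, taking values $\pm1$, and consider the distributions

$$P_{\mathbf I}(\mathbf v)\;\propto\;1+\theta_{\mathbf I}\prod_{T\in\mathbf T}t .$$

The perturbation vanishes as soon as one variable of $\mathbf T$ is marginalized out. A test can therefore detect it only by involving all of $\mathbf T$, and such a test conditions on the colliders needed to activate the path. Thus the graph containing the collider path admits these distributions, while the other graph rejects them. Our contributions are as follows:

- We prove necessity with these explicit distributions, without comparing untestable separation statements and without a faithfulness theorem.
- We prove sufficiency by treating separation as disconnection in a pruned graph. This includes a short proof of the classical criterion for MAGs.

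Together these establish [7, Theorem 2] for arbitrary latent structure and arbitrary intervention targets, with or without observational data.

## 2 Background and Related Work

**Causal Graphs:** A causal graph $\mathcal D$ is a finite DAG over observed nodes $\mathbf V$ and latent nodes $\mathbf L$. An intervention set is a nonempty family $\mathcal I\subseteq 2^{\mathbf V}$ of targets. Observed variables may have any state spaces that allow them to be non-constant. Distributions are given by densities with respect to a product measure.

**Ancestral Graphs:** A graph with edges $\to$ and $\leftrightarrow$ is *ancestral* if no edge has an arrowhead at an ancestor of its other endpoint. We often use the following consequence:

$$\text{if } A\,{*\!\!\to}\,B\to C,\text{ then } A\ne C \text{ and any edge between } A \text{ and } C \text{ is into } C. \tag{1}$$

An interior node of a path is a *collider* if both of its edges on the path are into it, and a *non-collider* otherwise. We call this its *status*. A *collider path* has only colliders in its interior, so a single edge qualifies. A *chord* of a path is an edge joining two of its non-consecutive nodes.

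A path is *active* given $\mathbf C$ if its non-colliders are outside $\mathbf C$ and its colliders are ancestors of $\mathbf C$. For $\mathbf X,\mathbf Y$ disjoint from $\mathbf C$, the separation $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf C$ means that no active path joins them. One node counts as a path, so overlapping sets are never separated.

A path is *inducing relative to $\mathbf L$* if its non-colliders are in $\mathbf L$ and each collider is an ancestor of an endpoint. When $\mathbf L=\emptyset$ we just say *inducing*. A *MAG* is an ancestral graph in which the endpoints of every inducing path are adjacent.

For a DAG $\mathcal G$ with latent nodes $\mathbf L$, the graph $MAG(\mathcal G)$ joins two non-latent nodes when $\mathcal G$ has an inducing path between them relative to $\mathbf L$. The edge has a tail at an endpoint that is an ancestor of the other in $\mathcal G$, and an arrowhead otherwise. The basic property of this construction is our one imported result.

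**Theorem 1** ([9, Section 4, in particular Theorem 4.18])**.** *$MAG(\mathcal G)$ is a MAG, and its separation statements are those of $\mathcal G$ among the non-latent nodes.*

We say that a path $\langle A,Q_1,\dots,Q_k,Y,B\rangle$ *decides* $Y$ if $A$ and $B$ are non-adjacent and each $Q_i$ is a collider on the path and a parent of $B$. For $k=0$ this is an *unshielded triple*, and for $k\ge1$ it is a *discriminating path* for $Y$.

**Related Work:** The main theorem, its definitions, and the statement of Proposition 1 are from [7]. So is the device of letting $P_{\mathbf I}$ depend only on whether one chosen variable lies in $\mathbf I$. Jaber et al. [6] extend the characterization to unknown targets. Hou et al. [4] treat single-target interventions under selection, and avoid statements about two F-nodes by changing the criterion to one MAG per intervention.

Our necessity argument has two close observational precedents. Hu and Evans [5] read the three conditions from sets in which no two members can be separated while conditioning on the rest, and the node set of a collider path is such a set. Wahl and Runge [12] recover the conditions from one separating set per non-adjacent pair. Parity distributions are a standard source of examples in conditional independence; see [11].

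Proposition 3 is due to Spirtes and Richardson [10]; see also [2, 13, 14]. We keep their plan of comparing colliders on a shortest path and then rerouting through a child. Lemma 4 is a standard step in that plan, and versions of it and of the inducing-path argument in Lemma 5 appear in [7]. We shorten the proof with the pruning criterion, found for DAGs in [3], and by deleting a childless node, an idea related to the removable variables of [1].

**Notations:** Bold letters denote sets, $\triangle$ is symmetric difference, and $*$ stands for either edge mark. The set $An(\mathbf X)$ of ancestors includes $\mathbf X$. An edge is *out of* $\mathbf C$ if it has a tail at a node of $\mathbf C$.

## 3 Do-Constraints – Evaluating Them on Parity Distributions

We begin with the constraints introduced in [7]. For $\mathbf K,\mathbf W\subseteq\mathbf V$, let $\mathcal D^{\mathbf K,\mathbf W}$ be $\mathcal D$ without the edges out of $\mathbf K\cap\mathbf W$ and without the edges into $\mathbf K\setminus An_{\mathcal D}(\mathbf W)$.

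**Definition 1.** *A tuple $(P_{\mathbf I})_{\mathbf I\in\mathcal I}$ of distributions over $\mathbf V$ is $\mathcal I$-Markov to $\mathcal D$ if, for all disjoint $\mathbf Y,\mathbf Z,\mathbf W\subseteq\mathbf V$ and all $\mathbf I,\mathbf J\in\mathcal I$, with $\mathbf K=\mathbf I\triangle\mathbf J$,*

$$P_{\mathbf I}(\mathbf y|\mathbf w,\mathbf z)=P_{\mathbf I}(\mathbf y|\mathbf w)\quad\text{whenever }(\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf W)_{\mathcal D},\tag{2}$$

$$P_{\mathbf I}(\mathbf y|\mathbf w)=P_{\mathbf J}(\mathbf y|\mathbf w)\quad\text{whenever }(\mathbf Y\perp\!\!\!\perp\mathbf K\mid\mathbf W\setminus\mathbf K)_{\mathcal D^{\mathbf K,\mathbf W}}.\tag{3}$$

*Two causal graphs with observed nodes $\mathbf V$ are $\mathcal I$-Markov equivalent if the same tuples are $\mathcal I$-Markov to both.*

The experiments in [7] are *controlled*: a variable receives the same new mechanism in every experiment that targets it. This assumption is what justifies (3). The definition itself ranges over all tuples of distributions, so we may specify a tuple directly by its densities.

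For each $V\in\mathbf V$, fix a positive density $q_V$ and a nowhere-zero function $\phi_V$ with $|\phi_V|\le1$ and mean zero under $q_V$. For example, split the state space into parts of probability $\alpha$ and $1-\alpha$, with $0<\alpha<1$, and give them the values $1-\alpha$ and $-\alpha$. Write $q$ for products of the $q_V$, and put $\phi_{\mathbf T}=\prod_{T\in\mathbf T}\phi_T(t)$.

**Definition 2** (Parity tuple)**.** *The parity tuple with nonempty support $\mathbf T\subseteq\mathbf V$ and weights $\theta_{\mathbf I}\in\{0,\frac12\}$ is*

$$P_{\mathbf I}(\mathbf v)=q(\mathbf v)\,(1+\theta_{\mathbf I}\phi_{\mathbf T}),\qquad \mathbf I\in\mathcal I.$$

These are strictly positive densities, and we can list exactly the equalities they violate.

**Lemma 1.** *For a parity tuple:*

*(a) The equality in (2) fails iff $\theta_{\mathbf I}\neq0$, $\mathbf T\subseteq\mathbf Y\cup\mathbf Z\cup\mathbf W$, and $\mathbf T$ meets both $\mathbf Y$ and $\mathbf Z$.*

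*(b) The equality in (3) fails iff $\theta_{\mathbf I}\ne\theta_{\mathbf J}$, $\mathbf T\subseteq\mathbf Y\cup\mathbf W$, and $\mathbf T$ meets $\mathbf Y$.*

For example, let $\mathcal I=\{\emptyset,\{X\}\}$ and $x,y=\pm1$. Take $P(x,y)=\frac14$ and $P_X(x,y)=\frac14(1+\frac12xy)$. The graph $X\leftarrow Y$ requires only $P_X(y)=P(y)$, which holds. The graph $X\to Y$ requires $P_X(y|x)=P(y|x)$, which fails. Hence the two graphs are not equivalent.

## 4 Interventional Markov Equivalence through Collider Paths

We now place all the constraints in one graph and generalize this example.

**Definition 3** (Augmented MAG [7])**.** *The graph $Aug_{\mathcal I}(\mathcal D)$ adds to $\mathcal D$, for each distinct set $\mathbf K=\mathbf I\triangle\mathbf J$ with $\mathbf I,\mathbf J\in\mathcal I$, a parentless node $F_{\mathbf K}$ whose children are $\mathbf K$. Let $\mathcal F$ be the set of added nodes. The augmented MAG is $\mathcal M=MAG(Aug_{\mathcal I}(\mathcal D))$, with nodes $\mathbf V\cup\mathcal F$.*

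**Proposition 1.** *The separation conditions in (2) and (3) are equivalent, respectively, to*

$$(\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf W,\mathcal F)_{\mathcal M}\qquad\text{and}\qquad(\mathbf Y\perp\!\!\!\perp F_{\mathbf K}\mid\mathbf W,\mathcal F\setminus\{F_{\mathbf K}\})_{\mathcal M}.$$

In the example, the support $\{X,Y\}$ comes from the collider path $F_{\{X\}}\to X\leftarrow Y$ of the first augmented MAG. In the second, the endpoints of this path are non-adjacent and $X$ is an ancestor of one of them. The next result, which is the central step, says that this configuration always rules out equivalence.

**Proposition 2.** *Let $\mathcal D_1,\mathcal D_2$ be $\mathcal I$-Markov equivalent, with augmented MAGs $\mathcal M_1,\mathcal M_2$. Let $p$ be a collider path in $\mathcal M_1$ between distinct nodes $A$ and $B$. If every interior node of $p$ lies in $An_{\mathcal M_2}(\{A,B\})$, then $A$ and $B$ are adjacent in $\mathcal M_2$.*

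Applied to an edge, an unshielded triple, and a discriminating path, Proposition 2 gives the three conditions below.

**Theorem 2** ([7, Theorem 2])**.** *Let $\mathcal D_1,\mathcal D_2$ be causal graphs over $\mathbf V\cup\mathbf L_1$ and $\mathbf V\cup\mathbf L_2$, and let $\mathcal I$ be a set of controlled experiments. The graphs are $\mathcal I$-Markov equivalent if and only if their augmented MAGs $\mathcal M_1,\mathcal M_2$ agree on:*

1. *adjacencies;*
2. *unshielded colliders;*
3. *the status of $Y$ on every path that is discriminating for a node $Y$ in both.*

Sufficiency follows from Proposition 1 and a classical fact, which we also prove.

**Proposition 3** ([10])**.** *Any two MAGs on the same nodes that satisfy conditions 1–3 have the same separation statements.*

**Comparison with the Original Proof:** For necessity, [7] cites the converse of Proposition 3 to obtain a differing separation statement. It then brings in the F-nodes one at a time (Lemma 5 and Corollary 2 there), handles pairs of F-nodes by nested inductions (Lemmas 6, 0, I and II there), and applies Meek's faithfulness theorem [8]. Here that chain is replaced by Proposition 2 and its two short supporting facts, Lemmas 1 and 3. A reader who takes Proposition 3 as known, as [7] does, can omit Appendix 6.4.

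## 5 Conclusions

We have given a short proof of the graphical characterization of $\mathcal I$-Markov equivalence with latent variables (Thm. 2). Parity tuples violate an explicit list of equalities (Lemma 1), which turns each failed graphical condition into a tuple distinguishing the two graphs (Prop. 2). The proof also shows that strictly positive tuples of this one form suffice on any non-degenerate state spaces, including binary ones.

## 6 Appendix

### 6.1 Parity Tuples

*Proof of Lemma 1.* Integrating out any variable of $\mathbf T$ removes the term $\theta_{\mathbf I}\phi_{\mathbf T}$. If $\mathbf T\subseteq\mathbf W$, the factor $1+\theta_{\mathbf I}\phi_{\mathbf T}$ cancels on conditioning. Therefore

$$P_{\mathbf I}(\mathbf y|\mathbf w)=\begin{cases}q(\mathbf y)(1+\theta_{\mathbf I}\phi_{\mathbf T})&\text{if }\mathbf T\subseteq\mathbf Y\cup\mathbf W\text{ and }\mathbf T\cap\mathbf Y\ne\emptyset,\\ q(\mathbf y)&\text{otherwise.}\end{cases}$$

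Comparing this formula for $\mathbf W$ and $\mathbf W\cup\mathbf Z$ gives (a). Comparing it for $\mathbf I$ and $\mathbf J$ gives (b). □

### 6.2 Pruning and Graph Mutilations

The *pruned graph* of a statement $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf C$ is obtained by deleting the nodes outside $An(\mathbf X\cup\mathbf Y\cup\mathbf C)$ and then the edges out of $\mathbf C$.

**Lemma 2.** *In an ancestral graph, every path from $\mathbf X$ to $\mathbf Y$ that is active given $\mathbf C$ lies in the pruned graph. Conversely, if the pruned graph has any path from $\mathbf X$ to $\mathbf Y$, then the original graph has an active one.*

*Proof.* Each node of an active path is an ancestor of an endpoint or of a collider, and the nodes of $\mathbf C$ on it are colliders. So the path survives pruning.

Conversely, take a path $p$ from $\mathbf X$ to $\mathbf Y$ in the pruned graph with the fewest colliders. Its non-colliders are outside $\mathbf C$. Suppose that a collider $Q$ is not in $An(\mathbf C)$. Then a directed path $d$ avoiding $\mathbf C$ leads from $Q$ to $\mathbf X$ or $\mathbf Y$, say to $\mathbf X$. Let $R$ be the last node of $p$ that lies on $d$. Follow $d$ backwards from $\mathbf X$ to $R$, and then continue along $p$. This is a path in the pruned graph whose only colliders are those of $p$ after $R$. It has fewer colliders than $p$, a contradiction. So $p$ is active. □

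*Proof of Proposition 1.* By Theorem 1 we may replace $\mathcal M$ with $Aug_{\mathcal I}(\mathcal D)$. Pruning isolates every F-node that is conditioned on, so Lemma 2 gives the first equivalence.

For the second, let $\mathcal H$ be the restriction of $\mathcal D$ to $An_{\mathcal D}(\mathbf Y\cup\mathbf W)$, without the edges out of $\mathbf W$. Let $\mathcal H'$ be the pruned graph of the separation in (3). By Lemma 2, we must show that $\mathbf K$ is joined to $\mathbf Y$ in $\mathcal H$ iff it is in $\mathcal H'$. Put $\mathbf R=\mathbf K\setminus An_{\mathcal D}(\mathbf W)$.

Suppose that $\mathbf R$ meets $An_{\mathcal D}(\mathbf Y)$. A shortest directed path from $\mathbf R$ to $\mathbf Y$ avoids $\mathbf W$ and has no edge into $\mathbf R$. It therefore lies in both $\mathcal H$ and $\mathcal H'$.

Otherwise $\mathbf R$ is disjoint from $An_{\mathcal D}(\mathbf Y\cup\mathbf W)$. This ancestor set contains $\mathbf K\setminus\mathbf R$. It is unchanged in $\mathcal D^{\mathbf K,\mathbf W}$, because a shortest directed path to $\mathbf Y\cup\mathbf W$ uses no deleted edge. In $\mathcal D^{\mathbf K,\mathbf W}$, the nodes of $\mathbf R$ have no parents, and they have no children in this set. Hence $\mathcal H'$ is $\mathcal H$ together with the isolated nodes $\mathbf R$, none of which is in $\mathbf Y$. □

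### 6.3 Proof of Proposition 2

We first trace each edge at an F-node back to a single target.

**Lemma 3.** *If $F_{\mathbf K}$ is adjacent to $U$ in an augmented MAG, then $U\in\mathbf V$, and there is an $X\in\mathbf K$ such that $F_{\mathbf K'}\to U$ for every F-node $F_{\mathbf K'}$ with $X\in\mathbf K'$. In particular, no edge is into an F-node.*

*Proof.* Take an inducing path relative to $\mathbf L$ from $F_{\mathbf K}$ to $U$ in $Aug_{\mathcal I}(\mathcal D)$. Since F-nodes have no parents, none is interior to the path, and all its colliders are ancestors of $U$. Its second node $X\in\mathbf K$ is either $U$ or a collider. So $X\in An(U)$, and $U\in\mathbf V$. If $X\in\mathbf K'$, replacing the first node by $F_{\mathbf K'}$ gives another such inducing path, and $F_{\mathbf K'}$ is an ancestor of $U$. □

*Proof of Proposition 2.* By Lemma 3, two F-nodes are non-adjacent and have no other ancestors, so they cannot be the two endpoints of $p$. Assume $B\in\mathbf V$. The interior nodes of $p$ are colliders, so they also lie in $\mathbf V$. Let $\mathbf P$ be the parity tuple whose support $\mathbf T$ consists of the nodes of $p$ in $\mathbf V$, with the following weights:

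- If $A\in\mathbf V$, let $\theta_{\mathbf I}=\frac12$ for all $\mathbf I$.
- If $A=F_{\mathbf K}$, take $X\in\mathbf K$ from Lemma 3 for the edge of $p$ at $A$. Let $\theta_{\mathbf I}=\frac12$ if $X\in\mathbf I$, and $\theta_{\mathbf I}=0$ otherwise.

**Step 1: $\mathbf P$ is $\mathcal I$-Markov to $\mathcal D_1$.** Suppose the equality in (2) fails. By Lemma 1(a), $p$ meets both $\mathbf Y$ and $\mathbf Z$, and a shortest subpath joining them has all its interior nodes in $\mathbf W$. These nodes are colliders, so the subpath is active given $\mathbf W\cup\mathcal F$.

Suppose the equality in (3) fails. By Lemma 1(b), $\theta_{\mathbf I}\ne\theta_{\mathbf J}$, so $A$ is an F-node and $X\in\mathbf I\triangle\mathbf J$. By the choice of $X$, replacing $A$ with $F_{\mathbf I\triangle\mathbf J}$ gives a collider path in $\mathcal M_1$. By Lemma 1(b) again, this path meets $\mathbf Y$, and its portion up to the first node of $\mathbf Y$ has all its interior nodes in $\mathbf W$. That portion is active given $\mathbf W$ and the other F-nodes.

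In both cases, Proposition 1 shows that $\mathcal D_1$ does not require the failed equality.

**Step 2: $A$ and $B$ are adjacent in $\mathcal M_2$.** Take $\mathbf Y=\{B\}$ and

$$\mathbf W=\big(\mathbf V\cap An_{\mathcal M_2}(\{A,B\})\big)\setminus\{A,B\}.$$

By hypothesis, $\mathbf T\subseteq\{A,B\}\cup\mathbf W$. If $A\in\mathbf V$, Lemma 1(a) shows that the equality in (2) fails for $\mathbf Z=\{A\}$. If $A=F_{\mathbf K}$, Lemma 1(b) shows that the equality in (3) fails for any $\mathbf I,\mathbf J$ with $\mathbf I\triangle\mathbf J=\mathbf K$.

By Step 1 and equivalence, $\mathbf P$ is $\mathcal I$-Markov to $\mathcal D_2$. So Proposition 1 gives a path between $A$ and $B$ in $\mathcal M_2$ that is active given $\mathbf W\cup(\mathcal F\setminus\{A\})$. The set $\{A,B\}\cup\mathbf W\cup\mathcal F$ contains all its ancestors in $\mathcal M_2$, so by Lemma 2 it contains this path. Each interior node is therefore conditioned on. It is thus a collider, hence not an F-node, hence in $\mathbf W$. The path is inducing, and its endpoints are adjacent because $\mathcal M_2$ is a MAG. □

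### 6.4 Proof of Proposition 3

Here $\mathcal M_1,\mathcal M_2$ are any MAGs satisfying conditions 1–3. We identify paths in the two graphs by their node sequences. Conditions 2 and 3 say that a node decided by the same path in both graphs has the same status on it in both.

**Lemma 4.** *Suppose $\langle A,Q_1,\dots,Q_k,Y,B\rangle$ decides $Y$ in $\mathcal M_1$, and every $Q_i$ is a collider on it in $\mathcal M_2$. Then $Y$ has the same status on it in both graphs.*

*Proof.* We show by induction on $i$ that $Q_i\to B$ in $\mathcal M_2$. Given this for all smaller indices, $\langle A,Q_1,\dots,Q_i,B\rangle$ decides $Q_i$ in both graphs. On this path $Q_i$ is a non-collider in $\mathcal M_1$, hence in $\mathcal M_2$. The preceding edge is into $Q_i$, so $Q_i\to B$. It follows that the original path decides $Y$ in both graphs. □

**Lemma 5.** *Let $p=\langle V_0,\dots,V_n\rangle$ be a path in $\mathcal M_1$ each of whose chords is a directed edge out of a collider of $p$. Then $p$ has the same colliders in $\mathcal M_2$.*

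*Proof.* All orientations refer to $\mathcal M_1$. Call $j$ *bad* if the status of $V_j$ differs between the graphs. By condition 2, a chord then joins $V_{j-1}$ and $V_{j+1}$. Call a bad index $j$ *forward* if $V_{j-1}\to V_{j+1}$, and *backward* otherwise.

> **Claim:** If $j$ is forward, there is a bad $i<j$ such that $V_i,\dots,V_{j-1}$ are all parents of $V_{j+1}$.

Let $h$ be least such that $V_h,\dots,V_{j-1}$ are all parents of $V_{j+1}$. These nodes are tails of chords, so they are colliders and $h\ge1$. A chord between $V_{h-1}$ and $V_{j+1}$ would be directed into $V_{j+1}$ by (1), contrary to the choice of $h$. So $\langle V_{h-1},\dots,V_{j+1}\rangle$ decides $V_j$. By Lemma 4, one of $h,\dots,j-1$ is bad, which proves the claim.

Suppose bad indices exist. By the claim and its mirror image, the first is backward and the last is forward. So there are a backward $i$ and a forward $j>i$ with no bad index between them. The claim and its mirror image now show that $V_i,\dots,V_{j-1}$ are parents of $V_{j+1}$, and that $V_{i+1},\dots,V_j$ are parents of $V_{i-1}$. All these nodes are tails of chords, hence colliders.

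Thus $\langle V_{i-1},\dots,V_{j+1}\rangle$ is inducing, and a chord joins its endpoints. Applying (1) to $V_{i-1}\,{*\!\!\to}\,V_i\to V_{j+1}$ and to $V_{j+1}\,{*\!\!\to}\,V_j\to V_{i-1}$ shows that this chord is bidirected, a contradiction. □

*Proof of Proposition 3.* Take a counterexample with the fewest nodes, say with $A\perp\!\!\!\perp B\mid\mathbf C$ true in $\mathcal M_2$ and false in $\mathcal M_1$. Put $\mathbf N=\{A,B\}\cup\mathbf C$. Deleting a node from both graphs leaves two MAGs that satisfy conditions 1–3, and it creates no active path. By minimality,

$$\text{deleting any node outside }\mathbf N\text{ from }\mathcal M_1\text{ separates }A\text{ and }B\text{ given }\mathbf C.\tag{4}$$

In particular, by Lemma 2, every node lies in $An_{\mathcal M_1}(\mathbf N)$.

Let $p=\langle V_0,\dots,V_n\rangle$ be a shortest path from $A$ to $B$ in $\mathcal M_1$ with no edge out of $\mathbf C$. Every chord of $p$ is out of $\mathbf C$, since otherwise it would shorten $p$, and every node of $\mathbf C$ on $p$ is a collider. By Lemma 5, $p$ has the same colliders in $\mathcal M_2$, so it has no edge out of $\mathbf C$ there either.

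Since $A$ and $B$ are separated in $\mathcal M_2$, Lemma 2 gives a node outside $An_{\mathcal M_2}(\mathbf N)$. Following directed edges from it, we reach a node $S\notin\mathbf N$ with no children in $\mathcal M_2$. In $\mathcal M_2$, this node is a collider on every path to which it is interior.

If $U\to S\to Z$ in $\mathcal M_1$, then $U$ and $Z$ are adjacent by condition 2, and $U\to Z$ because $\mathcal M_1$ is ancestral. So all remaining nodes are still ancestors of $\mathbf N$ after $S$ is deleted from $\mathcal M_1$. By (4) and Lemma 2,

$$\text{every path from }A\text{ to }B\text{ in }\mathcal M_1\text{ with no edge out of }\mathbf C\text{ passes through }S.\tag{5}$$

Hence $S=V_j$ for some $j$, and $S$ is a collider on $p$ in both graphs. Since $S\in An_{\mathcal M_1}(\mathbf N)\setminus\mathbf N$, it has a child $Z$ in $\mathcal M_1$. We reroute $p$ through $Z$, working in $\mathcal M_1$.

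Let $h\le j$ be least such that $V_h,\dots,V_{j-1}$ all belong to $\mathbf C$ and are parents of $Z$; this list is empty when $h=j$. Then $V_h,\dots,V_j$ are colliders on $p$ and parents of $Z$. So $h\ge1$, and $V_{h-1}\ne Z$ by (1). On the path $\langle V_{h-1},\dots,V_j,Z\rangle$, the node $S$ is a non-collider in $\mathcal M_1$ and a collider in $\mathcal M_2$. By Lemma 4 this path cannot decide $S$, so $V_{h-1}$ and $Z$ are adjacent. Their edge is into $Z$ by (1), and it is not out of $\mathbf C$ by the choice of $h$.

Thus $A$ is joined to $Z$ without using $S$ or an edge out of $\mathbf C$. By symmetry, so is $B$. This contradicts (5). □

### 6.5 Proof of Theorem 2

**(If)** By Proposition 3, $\mathcal M_1$ and $\mathcal M_2$ have the same separation statements. By Proposition 1, $\mathcal D_1$ and $\mathcal D_2$ then require the same equalities in Definition 1.

**(Only if)** An edge is a collider path with no interior nodes. So Proposition 2, applied in both directions, gives condition 1.

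Suppose condition 2 or 3 fails. Then some path $\langle A,Q_1,\dots,Q_k,Y,B\rangle$ with $k\ge0$ decides $Y$ in both graphs, and $Y$ is a collider on it in only one, say $\mathcal M_1$. In $\mathcal M_1$ it is a collider path. In $\mathcal M_2$, each $Q_i$ is a parent of $B$, and $Y$ is a parent of one of its neighbors on the path. So all interior nodes lie in $An_{\mathcal M_2}(\{A,B\})$. By Proposition 2, $A$ and $B$ are adjacent, which is impossible for a path that decides $Y$. □
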